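\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[cm]{fullpage}

\newcommand{\Keywords}[1]{\par\noindent{\small{\em Keywords\/}: #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Mean}{E}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Real, $p$-adic and strongly stationary limits of increment ratio statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all limits of the empirical law of the ratios of consecutive first or second order increments of a function on $[0,1]$, under two conditions: the limit is non-degenerate, and it is the same for all rational phases of the sampling grid. No regularity and no stochastic model are assumed. The limits are exactly the mixtures of the ratio laws of three kinds of scale invariant processes: those continuous in probability on the real line, those continuous in probability on the $p$-adic numbers for some prime $p$, and strongly stationary ones. Each such limit is attained by a continuous function of bounded variation and by a continuous martingale. For every Hurst index there is also a continuous martingale whose bounded ratio statistics obey the same strong laws and central limit theorems as those of fractional Brownian motion.
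\Keywords{increment ratio, Hurst index, fractional Brownian motion, self-similarity, $p$-adic process, strong stationarity}
\end{abstract}

\section{Introduction}

This paper asks what increment ratio statistics can converge to when no model is assumed for the observed path. Bardet and Surgailis \cite{BS} introduced such statistics as a nonparametric measure of roughness and computed their limits for classes of Gaussian processes, diffusions and L\'evy processes. Kubilius and Skorniakov \cite{KS} observed that the Hurst index of fractional Brownian motion (fBm) can be estimated by averaging a general function of the ratio of two consecutive second order increments. They proposed to carry this larger class over to other paths. Their argument starts from the fact that the law of the ratios depends neither on the origin nor on the step of the grid. We describe all laws with this property and show that they are precisely the non-degenerate limits that do not depend on the phase of the grid.

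By Theorem \ref{t:main}, such a limit splits uniquely into components, one for each class of absolute values on $\Q$. The real component contains fBm and the other familiar self-similar processes. There is a $p$-adic component for each prime $p$, and a strongly stationary component that corresponds to the trivial absolute value. Every mixture occurs. If a non-degenerate limit is weakly mixing, no condition on the phase is needed, and only real laws and white noise remain. The converse half of the theorem shows that the limit alone does not certify roughness, since each of these laws is attained by a function of bounded variation that is H\"older of every order below one. By Theorem \ref{t:mart}, central limit theorems for bounded statistics do not exclude a continuous martingale either.

The closest earlier results have normalising factors at their disposal. Falconer \cite{Fal} proved that unique tangent processes are, at almost every point, self-similar with stationary increments. In discrete time, Gefferth et al.\ \cite{GVMMR} found self-similar covariances attached to the primes. Shen and Zhang \cite{SZ} showed that if a sequence with stationary increments satisfies $X(\ell\,\cdot)\stackrel{d}{=}b(\ell)X$ with deterministic $b$, then $b$ is of one of the three kinds in Ostrowski's theorem. Ratios come with no function $b$ and no moments. The scale is random, and it may vary with the position and with the step. Our main step, Lemma \ref{l:scale}, shows that most progressions in a long interval nevertheless share one scale. Its proof borrows ideas from low degree testing \cite{RS,AS}. The converse half has an analogue for sceneries of measures \cite{KSS}. Imitations of fBm of a different kind are constructed in \cite{BDK}.

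Section \ref{s:results} states the results and Section \ref{s:examples} illustrates the three kinds of limits. Section \ref{s:proofs} collects the standard facts that we use and then gives the proofs.

\section{Main results}\label{s:results}

\subsection{Definitions}

Fix an order $k\in\{1,2\}$ and put
\[
\Delta_yf(x)=f(x+y)-f(x)\quad(k=1),\qquad \Delta_yf(x)=f(x+2y)-2f(x+y)+f(x)\quad(k=2).
\]
For $f:[0,1]\to\R$, a \emph{phase} $\theta\in\Q\cap[0,1)$ and $h:\R^m\to\R$, let
\[
d_{n,i}=\Delta_{1/n}f\Big(\frac{i+\theta}{n}\Big),\qquad r_{n,i}=\frac{d_{n,i+1}}{d_{n,i}},\qquad
\bar h_n(f,\theta)=\frac1n\sum_i h(r_{n,i},\dots,r_{n,i+m-1}).
\]
Here $r_{n,i}=0$ if $d_{n,i}=0$, and the sum is over those $i$ for which all points involved lie in $[0,1]$. The statistics of \cite{KS} correspond to $k=2$, $m=1$, $\theta=0$.

Let $P$ be the law of a stationary sequence $(r_j)_{j\in\Z}$ of non-zero real numbers. We call $P$ the \emph{ratio limit} of $f$ if
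\begin{equation}\label{e:limit}
\lim_{n\to\infty}\bar h_n(f,\theta)=\int h(r_0,\dots,r_{m-1})\,dP
\end{equation}
for all $m$, all bounded continuous $h$ and all phases $\theta$.

Two functions $X,X'$ on $\Z$ or on $\Q$ are \emph{equivalent} if $X'=\sigma X+w$, where $\sigma\ne0$ and $w$ is a polynomial of degree less than $k$. A sequence $(r_j)$ of non-zero numbers determines a function $X$ on $\Z$, up to equivalence, through $r_j=\Delta_1X(j+1)/\Delta_1X(j)$. We call $P$ \emph{non-degenerate} if $P$-a.s.\ $\Delta_\ell X(0)\neq0$ for all integers $\ell\ge1$. This holds, for instance, if the finite-dimensional marginals of $P$ have densities.

A \emph{scaling field} is a random function $X:\Q\to\R$ such that $\Delta_yX(x)\ne0$ a.s.\ for all $x\in\Q$ and $y\in\Q_+=\Q\cap(0,\infty)$, and such that the law of
\[
\bigg(\frac{\Delta_yX(x+(j+1)y)}{\Delta_yX(x+jy)}\bigg)_{j\in\Z}
\]
does not depend on $x$ and $y$. We call this law the \emph{ratio law} of $X$.

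A \emph{place} $v$ is a prime $p$ or the symbol $\infty$. We write $|\cdot|_v$ for the corresponding absolute value and $\Q_v$ for the completion of $\Q$, so that $\Q_\infty=\R$. A scaling field is
\begin{itemize}
\item of \emph{type $v$} if it is the restriction to $\Q$ of a process on $\Q_v$ that is continuous in probability;
\item of \emph{type $0$} if it is strongly stationary, that is, $X(x+y\,\cdot)\stackrel d=X$ for all $x\in\Q$, $y\in\Q_+$.
\end{itemize}

\subsection{Statement}

\begin{theorem}\label{t:main}
For a non-degenerate stationary law $P$ the following are equivalent.
\begin{itemize}
\item[(a)] $P$ is the ratio limit of some function $f:[0,1]\to\R$.
\item[(b)] $P$ is the ratio limit of a function of bounded variation that is H\"older of every order less than $1$.
\item[(c)] $P$ is the ratio limit of almost every path of some bounded continuous martingale.
\item[(d)] $P$ is a convex combination
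\begin{equation}\label{e:dec}
P=\pi_0P_0+\pi_\infty P_\infty+\sum_{p\ \mathrm{prime}}\pi_pP_p,
\end{equation}
where each $P_v$ is the ratio law of a scaling field of type $v$.
\end{itemize}
The terms $\pi_vP_v$ in \eqref{e:dec} are uniquely determined by $P$.
\end{theorem}

The theorem does not cover degenerate limits or limits that depend on the phase. Under a mixing assumption it suffices to look at the usual grids $\{i/n\}$.

\begin{corollary}\label{c:mixing}
Suppose that \eqref{e:limit} holds for $\theta=0$, all $m$ and all bounded continuous $h$, and that $P$ is non-degenerate and weakly mixing under the shift. Then $P$ is the ratio law of a scaling field of type $\infty$ or of a family of i.i.d.\ variables.
\end{corollary}

The next corollary attaches a Hurst index to each place. For a scaling field put
\[
D(y)=\Delta_yX(0)/\Delta_1X(0),\qquad y\in\Q_+ .
\]
For an integer $\ell$, the variable $D(\ell)$ is a rational function of finitely many ratios $r_j$.

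\begin{corollary}\label{c:hurst}
Let $P$ be as in \eqref{e:dec}, and suppose that $\log|D(\ell)|$ is integrable for all integers $\ell\ge2$. Then there are numbers $H_v\ge0$, with $H_v$ depending only on $P_v$, such that for all these $\ell$
\[
\Mean\log|D(\ell)|=\pi_\infty H_\infty\log\ell+\sum_p\pi_pH_p\log|\ell|_p .
\]
\end{corollary}

Part (c) of Theorem \ref{t:main} comes from a coupling that is accurate enough to preserve fluctuations.

\begin{theorem}\label{t:mart}
Let $X$ be any real process on $[0,1]$. On an extension of its probability space there is a continuous process $M$, with $|M|\le1$, that is a martingale in its own filtration and satisfies
\[
\bar h_n(M,\theta)-\bar h_n(X,\theta)\to0\ \text{ a.s.},\qquad
\sqrt n\,\big(\bar h_n(M,\theta)-\bar h_n(X,\theta)\big)\to0\ \text{ in probability}
\]
for every $m$, every bounded measurable $h:\R^m\to\R$ and every phase $\theta$.
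\end{theorem}

Take for $X$ an fBm with any index $H\in(0,1)$. The statistics of \cite{KS} with bounded $h$, which include both examples given there, then have the same almost sure limits and the same limiting normal laws on $M$ as on $X$.

\section{Concrete examples}\label{s:examples}

\emph{Example 1 (type $\infty$).} Every self-similar process on $\R$ with positive index and stationary increments is a scaling field of type $\infty$, provided $\Delta_1X(0)\ne0$ a.s. This covers fBm and the strictly stable L\'evy processes. Mixtures of such processes with different indices are also of type $\infty$. So is $X(t)=t^k$, whose ratios all equal $1$.

Let $k=2$. For a centered Gaussian process with $\Mean(X(x)-X(x'))^2=\gamma(x-x')$ and $\gamma(1)=1$, two consecutive increments have correlation
\begin{equation}\label{e:rho}
\rho=\frac{4\gamma(2)-\gamma(3)-7}{2(4-\gamma(2))}.
\end{equation}
Their ratio is Cauchy with location $\rho$ and scale $\sqrt{1-\rho^2}$ (this scale factor is missing in \cite{KS}). For fBm, $\rho=\rho(H)$ increases with $H$, from $\rho(0+)=-2/3$ through $\rho(1/2)=-1/2$.

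\medskip\emph{Example 2 (type $p$).} Attach independent standard normal variables $\xi_B$ to the balls $B$ of $\Q_p$, fix $\alpha>0$ and put
\[
X(x)=\sum_{j\in\Z}p^{-j\alpha}\big(\xi_{x+p^j\Z_p}-\xi_{p^j\Z_p}\big).
\]
Up to a constant factor $\gamma(x)=|x|_p^{2\alpha}$, so $X$ is a scaling field of type $p$; compare \cite{GVMMR,SZ}. For $p=2$, formula \eqref{e:rho} gives every value in $(-1,-2/3)$, and no fBm produces these values. For $p=3$ it gives $\rho=-(3+9^{-\alpha})/6$, which ranges over $(-2/3,-1/2)$. Hence for each $H<1/2$ there is a $3$-adic ratio limit under which a single second order ratio has exactly the same law as for fBm with index $H$.

\medskip\emph{Example 3 (type $0$).} An i.i.d.\ family with an atomless law is of type $0$. So is $X(x)=\operatorname{Re}(\omega\chi(x))$, where $\omega$ is uniform on the unit circle and $\chi$ is an independent Haar distributed character of the discrete group $\Q$. On $\Z$ this is a sinusoid with uniform random frequency and phase. Frantzikinakis \cite{Fra} showed that all strongly stationary systems are built from Bernoulli systems and nilsystems. We do not use this result.

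\section{Auxiliary facts and the proofs}\label{s:proofs}

\subsection{Auxiliary facts}

\subsubsection{Adeles}

The ring $\A$ of adeles consists of the families $a=(a_v)\in\prod_v\Q_v$ with $a_p\in\Z_p$ for all but finitely many primes $p$; see \cite[Chapter IV]{Weil}. It contains $\Q$ diagonally. We write $a=(a_\infty,a_{\rm f})$ and $\widehat\Z=\prod_p\Z_p$. The group $\A$ is locally compact and is the union of the open subgroups $\R\times\frac1{m!}\widehat\Z$, which carry the product topology. Haar measure $da$ is normalised so that $K=(0,1]\times\widehat\Z$ has mass $1$.
\begin{itemize}
\item[(A1)] There is a character $\chi$ of $\A$ such that every character has the form $a\mapsto\chi(\xi a)$ with $\xi\in\A$. The latter is trivial on $\Q$ if and only if $\xi\in\Q$.
\item[(A2)] Translations act continuously on measurable functions, for local convergence in measure. In particular, a function that is a.e.\ invariant under each element of a dense subgroup is a.e.\ constant.
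\item[(A3)] For $x\in\Q$ let $\iota_N(x)=(x/N,x,x,\dots)\in\A$. Then $N^{-1}\sum_{x\in\Q}\delta_{\iota_N(x)}\to da$ vaguely as $N\to\infty$. This amounts to counting the points of an arithmetic progression in a long interval.
\end{itemize}

\subsubsection{Ultraproducts}

Let $V_m(N)=\frac1{m!}\Z\cap[-mN,mN]$ and $[N]=\Z\cap[1,N]$. Fix integers $N_n\to\infty$ and a free ultrafilter $\U$. Real sequences modulo $\U$ form an ordered field ${}^*\R$. An element is \emph{finite} if its modulus is bounded by a real number, and \emph{infinitesimal} if its modulus is less than every positive real number.

Let $V_m\subset{}^*\R$ be the ultraproduct of the sets $V_m(N_n)$. Then $V=\bigcup_mV_m$ is a vector space over $\Q$. The Loeb measure $\mu_d$ is a complete $\sigma$-finite measure on $V^d$ that gives the ultraproduct of sets $E_n\subset V_m(N_n)^d$ the mass $\lim_\U|E_n|/N_n^d$; see \cite{Loeb,ES}.
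\begin{itemize}
\item[(U1)] The measure $\mu_{d+e}$ extends $\mu_d\otimes\mu_e$, and Fubini's theorem holds for it \cite{ES}. That is, almost all sections $E_x$ of a measurable set $E\subset V^{d+e}$ are measurable, and $\mu_{d+e}(E)=\int\mu_e(E_x)\,\mu_d(dx)$.
\item[(U2)] Translations and $GL_d(\Q)$ preserve $\mu_d$, because they preserve cardinalities. Hence the preimage of a null set under an affine map $V^d\to V^e$ with rational linear part of rank $e$ is null.
\item[(U3)] The map $\iota:V\to\A$, $\iota(x)=\lim_\U\iota_{N_n}(x_n)$, is $\Q$-linear and measurable. By (A3) it sends $\mu_1$ to Haar measure.
\end{itemize}

\subsubsection{Weak mixing}

If $T$ is weakly mixing, then all its powers are ergodic, and no non-constant function has a relatively compact orbit in $L^2$. Moreover, for bounded measurable $\phi_0,\dots,\phi_m$,
\begin{equation}\label{e:furst}
\frac1L\sum_{\ell=1}^L\int\prod_{j=0}^m\phi_j\circ T^{j\ell}\longrightarrow\prod_{j=0}^m\int\phi_j,\qquad L\to\infty;
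\end{equation}
see \cite[Chapter 4]{Fur}.

\subsection{Proof that (a) implies (d), and uniqueness}

\subsubsection{From a function to a scaling field}\label{ss:field}

Let $A_\ell$ be the map that sends the ratio sequence of $X:\Z\to\R$ to that of $X(\ell\,\cdot)$. Each coordinate of $A_\ell$ depends on finitely many ratios, and it is continuous $P$-a.e.\ because $P$ is non-degenerate. The grid with step $1/(\ell n)$ and phase $0$ is the union of the $\ell$ grids with step $1/n$ and phases $j/\ell$, $0\le j<\ell$. Therefore \eqref{e:limit} and the continuous mapping theorem give $A_\ell P=P$.

By Kolmogorov's theorem there is a random function $X$ on $\Q$ whose ratio sequence along $\frac1{m!}\Z$ has law $P$ for every $m$. Every rational progression is contained in one of these groups. Since $P$ is invariant under the shift and under all $A_\ell$, the function $X$ is a scaling field with ratio law $P$.

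For a function $X$ with $\Delta_1X(0)\ne0$, let $X^\circ$ be the equivalent function that vanishes at $0,\dots,k-1$ and equals $1$ at $k$. Let $\Gamma$ be the group of maps $q\mapsto x+yq$ with $x\in\Q$, $y\in\Q_+$. The restriction of $X^\circ$ to $\frac1m\Z$ is a function of the ratio sequence along $\frac1m\Z$. So for a scaling field the law $\widehat P$ of $X^\circ$ is determined by $P$, the map $P\mapsto\widehat P$ respects mixtures, and
\begin{equation}\label{e:inv}
(X\circ\gamma)^\circ\ \text{ has law }\widehat P\ \text{ for every }\gamma\in\Gamma .
\end{equation}

\subsubsection{A common scale}

We think of a pair $(x,y)\in V^2$ as the line $x+\Q y$.

\begin{lemma}\label{l:hit}
If $B\subset V$ has positive measure, then for a.e.\ $(x,y)\in V^2$ there are infinitely many $q\in\Q$ with $x+qy\in B$.
\end{lemma}

\begin{proof}
Almost every $b\in\A$ has only non-zero coordinates. Since $\sum1/p=\infty$, it also has $|b_p|_p<1$ for infinitely many $p$, and so is not invertible. For such $b$ the relation $\xi b\in\Q$ forces $\xi b=0$, and hence $\xi=0$. By (A1), the subgroup $\Q b$ is dense in $\A$. By (A2), the set $E+\Q b$ is conull whenever $E\subset\A$ has positive measure.

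Let $\beta:\A\to[0,1]$ be the density of the image of $\mu_1|_B$ under $\iota$. For some $\eps>0$ the set $\{\beta>\eps\}$ has positive measure. Splitting it into infinitely many sets of positive measure, we obtain
\begin{equation}\label{e:div}
\sum_{q\in\Q}\beta(a+qb)=\infty\quad\text{for a.e. }(a,b)\in\A^2 .
\end{equation}

For $q\ne q'$ the map $(x,y)\mapsto(x+qy,x+q'y)$ preserves $\mu_2$ and commutes with $\iota$. Hence, conditionally on $(\iota(x),\iota(y))=(a,b)$, the events $\{x+qy\in B\}$ are pairwise independent and have probabilities $\beta(a+qb)$. Consider a finite set of values of $q$ for which these probabilities have sum $S$. By Chebyshev's inequality, the conditional probability that fewer than $S/2$ of the events occur is at most $4/S$. The lemma now follows from \eqref{e:div}.
\end{proof}

The definition of a scaling field compares only increments whose positions are related by a fixed element of $\Gamma$. The next lemma compares increments at independent random positions.

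\begin{lemma}\label{l:scale}
Let $X$ be a scaling field. For each integer $N\ge1$ there is a function $X^N$, equivalent to $X$ and depending measurably on $X^\circ$, such that the following families are tight in $N$:
\begin{itemize}
\item[(i)] $X^N(x)$, where $x$ is uniform on $V_m(N)$, for each fixed $m$;
\item[(ii)] $1/\Delta_yX^N(x)$, where $(x,y)$ is uniform on $[N]^2$.
\end{itemize}
Here $x$ and $y$ are independent of $X$.
\end{lemma}

\begin{proof}
We may assume $X=X^\circ$. Let $s>0$ be the (lower) median of $|\Delta_yX(x)|$ over $(x,y)\in[N]^2$. Let $G(x)$ be the median over $y\in[N]$ of $X(x+y)$ if $k=1$, and of $2X(x+y)-X(x+2y)$ if $k=2$. Let $w$ be the polynomial of degree less than $k$ that agrees with $G$ at $0$ and, if $k=2$, at $N$. Put $X^N=(X-w)/s$.

\emph{Step 1: passage to an ultraproduct.} Suppose that one of the families is not tight. Then there are $\eta>0$ and $N_n\to\infty$ such that, with probability greater than $\eta$, the variable in question exceeds $n$ in modulus at a proportion greater than $\eta$ of the points.

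By \eqref{e:inv}, for $q\in\Q$ and $q'\in\Q_+$ the law of
\begin{equation}\label{e:quot}
\Delta_{q'y}X(x+qy)/\Delta_yX(x),\qquad y\neq0,
\end{equation}
depends only on $q$, $q'$ and the sign of $y$. Markov's inequality and a union bound give constants $C(q,q',l)$, independent of $N$, such that the following event has probability at least $1-\eta$: for all $q,q'$ and all integers $l\ge1$, the modulus of \eqref{e:quot} exceeds $C(q,q',l)$ for at most $N^2/l$ pairs $(x,y)\in V_l(N)^2$.

For each $n$ choose a realisation of $X$ that belongs to both events for $N=N_n$. Let $F:V\to{}^*\R$ be the ultraproduct of these realisations, and keep the letters $N,s,G,w$ for the corresponding ultraproducts. For a.e.\ $(x,y)$ all the quotients \eqref{e:quot}, formed with $F$, are finite. We reach a contradiction if we show that
\begin{equation}\label{e:goal}
s/\Delta_yF(x)\quad\text{and}\quad(F(x)-w(x))/s\quad\text{are finite almost everywhere.}
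\end{equation}

\emph{Step 2: a zero-one law.} Let $O$ be either the set of finite multiples of $s$ or the set of infinitesimal multiples of $s$. A bar denotes the class in the $\Q$-vector space ${}^*\R/O$. Call a line $(x,y)$ \emph{flat} if $q\mapsto\bar F(x+qy)$ is a polynomial of degree less than $k$ on $\Q$. This is the same as asking that $\Delta_{q'y}F(x+qy)\in O$ for all $q,q'$. So the set $L$ of flat lines is measurable and invariant under rational reparametrisation. By Step 1 it differs from $\{\Delta_yF(x)\in O\}$ by a null set. We claim that $L$ is null or conull.

Assume $\mu_2(L)>0$. Let $B$ be the set of those $x$ for which the section $\{y:(x,y)\in L\}$ is null. Then $L\cap(B\times V)$ is null. By invariance under $(x,y)\mapsto(x+qy,y)$, almost every line in $L$ avoids $B$. Lemma \ref{l:hit} shows that $B$ is null.

Now apply Lemma \ref{l:hit} to the sections of $L$ in each of the two variables. By (U1), almost every $(x,y,z)\in V^3$ has the following properties:
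\begin{itemize}
\item $(x,y+qz)\in L$ for infinitely many $q$;
\item if $(x,y)\in L$, then $(x+qz,y)\in L$ for infinitely many $q$.
\end{itemize}
For the second property we used that the section $\{x':(x',y)\in L\}$ has positive measure for almost every $(x,y)\in L$. By (U2), for a.e.\ $(x,y,z)$ both properties also hold after every rational affine change of coordinates in the plane $x+\Q y+\Q z$. Fix such a triple and consider
\[
\Phi(q,q')=\bar F(x+qy+q'z),\qquad (q,q')\in\Q^2 .
\]
Every point of $\Q^2$ lies on flat lines in infinitely many directions, and every flat line has infinitely many flat parallels.

If $k=1$, any two points lie on two intersecting flat lines, so $\Phi$ is constant. If $k=2$, change coordinates so that infinitely many horizontal and infinitely many vertical lines are flat. Choose two lines of each kind. Let $\Psi=c_0+c_1q+c_2q'+c_3qq'$ agree with $\Phi$ at their four intersection points. Then $\Phi=\Psi$ on the two vertical lines, and therefore on every flat horizontal line. On any other flat line, $\Phi-\Psi$ is a polynomial with infinitely many zeros, so it vanishes. Hence $\Phi=\Psi$ everywhere, and an oblique flat line forces $c_3=0$. For both values of $k$ we conclude that $(x,y)\in L$. This proves the claim.

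Since $s$ is a median, both $\{|\Delta_yF(x)|\le s\}$ and $\{|\Delta_yF(x)|\ge s\}$ have positive measure. The claim, applied with the two choices of $O$, shows that $\Delta_yF(x)/s$ is a.e.\ finite and a.e.\ not infinitesimal. This gives the first half of \eqref{e:goal}.

\emph{Step 3: self-correction.} From now on $O$ is the set of finite multiples of $s$, so that almost every line is flat. The cosets of $O$ are intervals of ${}^*\R$. Consequently, if almost all the values entering a median lie in one coset, then so does the median. For $k=1$ the function $\bar F$ is a.e.\ constant, hence a.e.\ equal to $\bar G(0)$, and \eqref{e:goal} follows.

For $k=2$ we use the self-correction argument of \cite{RS}. Put $e_1=2$, $e_2=-1$, and fix any $x\in V$. For a.e.\ $(y,z)$ the lines $(x+iy,z)$ and $(x+jz,y)$, $i,j\in\{1,2\}$, are flat. Thus
\[
\sum_ie_i\bar F(x+iy)=\sum_{i,j}e_ie_j\bar F(x+iy+jz)=\sum_je_j\bar F(x+jz).
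\]
The left side is therefore a.e.\ constant in $y$, and the constant is $\bar G(x)$. In particular $\bar G=\bar F$ a.e.

Next fix any $x,y\in V$. For a.e.\ $(z,z')$ we have $\bar G(x+iy)=\sum_je_j\bar F(x+iy+j(z+iz'))$ for $i=0,1,2$, and so
\[
\Delta_y\bar G(x)=\sum_je_j\Delta_{y+jz'}\bar F(x+jz)=0 .
\]
Let $\delta$ be the maximum of $|\Delta_yG(x)|$ over three-term progressions in $V_m$. The maximum is attained, since $V_m$ is an ultraproduct of finite sets. Hence $\delta\in O$.

Let $w_m$ be the affine function that agrees with $G$ at the two ends of $V_m$, and let $|G-w_m|$ attain its maximum $R$ on $V_m$ at $x$. The three-term progression centred at $x$ that reaches the nearer end gives $2R\le R+\delta$. Thus $G-w_m$ takes values in $O$ on $V_m$. The affine function $w-w_m$ takes values in $O$ at $0$ and at $N$, and hence on all of $V$. As $m$ is arbitrary, $\bar G=\bar w$ on $V$. This proves \eqref{e:goal}.
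\end{proof}

\subsubsection{A limit on the adeles}

A \emph{profile} is a measurable family $\nu=(\nu_a)_{a\in\A}$ of probability measures on $\R$. We identify it with the Radon measure $da\,\nu_a(dt)$ on $\A\times\R$ and use the vague topology. Two measures on $\A\times\R$ are \emph{equivalent} if one is the image of the other under a map $(a,t)\mapsto(a,\sigma t+w(a_\infty))$ with $\sigma\ne0$ and $\deg w<k$. A profile is \emph{trivial} if $\nu_a=\delta_{w(a_\infty)}$ a.e.\ for such a polynomial $w$.

\begin{lemma}\label{l:types}
Let $\Xi_n$ and $\Xi_n'$ be equivalent measures whose common first marginal converges vaguely to $da$. If they converge to non-trivial profiles $\nu$ and $\nu'$, then $\nu$ and $\nu'$ are equivalent.
\end{lemma}

\begin{proof}
The two measures are marginals of a measure on $\A\times\R^2$ carried by a set $\{\alpha_nt'=\beta_nt+w_n(a_\infty)\}$. We scale the vector of all coefficients to have norm $1$. The limits are profiles, so over compact subsets of $\A$ no mass escapes to infinity. Along a subsequence we obtain a coupling of $\nu$ and $\nu'$ carried by $\{\alpha t'=\beta t+w(a_\infty)\}$, where not all coefficients vanish. The case $\alpha=\beta=0$ is impossible, because a non-zero polynomial vanishes only on a null set. If exactly one of $\alpha,\beta$ is zero, then one of the profiles is trivial. Hence $\alpha\beta\neq0$.
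\end{proof}

\begin{lemma}\label{l:tri}
Let $X$ be a scaling field. There are a random function $Y$ on $\Q$ with $Y^\circ\stackrel d=X^\circ$ and a partition of its probability space into events $S_0$, $S_\infty$ and $S_p$, $p$ prime, with the following properties.
\begin{itemize}
\item[(i)] On $S_v$, where $v$ is a place, $Y$ extends to a process on $\Q_v$ that is continuous in probability.
\item[(ii)] On $S_0$ there is a random probability measure $\lambda$ on $\R$, not a point mass, such that given $\lambda$ the variables $Y(q)$ are pairwise independent with law $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the limit.} Let $\log N$ be uniform on $[n,2n]$ and independent of $X$, and write $X^N$ for $X^{\lfloor N\rfloor}$. Given $X$ and $N$, let $(x,y)$ be uniform on $[N]^2$. Put
\[
\Xi_N[X]=\frac1N\sum_{z\in\Q}\delta_{(\iota_N(z),\,X^N(z))}.
\]
By Lemma \ref{l:scale}(i) and (A3), along a subsequence of values of $n$,
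\[
\big(\Xi_N[X],\ \iota_N(x),\ \iota_N(y),\ X^N(x+y\,\cdot)\big)\xrightarrow{\ d\ }(\nu,\mathbf a,\mathbf b,Y).
\]
Here $\nu$ is a random profile, and $(\mathbf a,\mathbf b)$ is uniform on $K^2$ and independent of $\nu$. Lemma \ref{l:scale}(ii) gives $\Delta_1Y(0)\ne0$ a.s. Hence $Y^\circ\stackrel d=X^\circ$ by \eqref{e:inv}.

Let $q\ne q'$. The substitution $(z,z')=(x+qy,x+q'y)$ turns the average over $[N]^2$ of a test function of $\iota_N(x)$, $\iota_N(y)$, $X^N(z)$, $X^N(z')$ into an integral against $\Xi_N[X]\otimes\Xi_N[X]$, up to a factor tending to $1$. The boundary of $K$ is null, so we may pass to the limit. We find that
\begin{equation}\label{e:pair}
\text{given }(\nu,\mathbf a,\mathbf b),\text{ the pair }(Y(q),Y(q'))\text{ has law }\nu_{\mathbf a+q\mathbf b}\otimes\nu_{\mathbf a+q'\mathbf b}.
\end{equation}
On the event that $\nu$ is trivial, $Y$ is therefore a polynomial of degree less than $k$. So $\nu$ is a.s.\ non-trivial.

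\emph{Step 2: invariance.} Let $\tau>0$, let $q\in\Q_+$, and let $c$ be a random adele independent of everything else. Put $g(a)=c+(\tau a_\infty,qa_{\rm f})$. We claim that the profile $\nu\circ g=(\nu_{g(a)})_a$ can be coupled with a copy of $\nu$ to which it is a.s.\ equivalent.

By (A3) we can choose rationals $c_N$, depending measurably on $c$ and $N$, with $\iota_N(c_N)\to c$. Put $X'=X(c_N+q\,\cdot)$ and $N'=\tau N/q$. The total variation distance between the laws of $N$ and $N'$ tends to $0$. Together with \eqref{e:inv}, this shows that $\Xi_{N'}[X']$ converges in law to $\nu$ along our subsequence. This measure is equivalent to
\[
\frac1{N'}\sum_{z\in\Q}\delta_{(\iota_{N'}(z),\,X^N(c_N+qz))}.
\]
The latter converges in law to $\nu\circ g$, because $\iota_N(c_N+qz)=g(\iota_{N'}(z))+\iota_N(c_N)-c$ and $g$ multiplies Haar measure by $\tau/q=N'/N$. Take a joint limit in law, use Skorokhod's representation and apply Lemma \ref{l:types}. This proves the claim.

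\emph{Step 3: zooming at one place.} Fix a place $v$. Let $E_v$ be the event that $\nu$ is equivalent to a profile that does not depend on the coordinate $a_v$. Let $a^{(v)}$ denote $a$ with this coordinate replaced by $0$. Take $c$ with an everywhere positive density on $\A$, and put
\[
g_j(a)=c+(2^{-j}a_\infty,a_{\rm f})\quad\text{if }v=\infty,\qquad g_j(a)=c+(a_\infty,p^{j!}a_{\rm f})\quad\text{if }v=p.
\]
The numbers $p^{j!}$ tend to $0$ in $\Z_p$ and to $1$ in $\Z_{p'}$ for every prime $p'\ne p$. Thus in both cases $g_j(a)\to c+a^{(v)}$. By (A2), $\nu\circ g_j$ converges in probability to the profile $\nu^*$ given by $\nu^*_a=\nu_{c+a^{(v)}}$, which does not depend on $a_v$.

By Step 2, each $\nu\circ g_j$ is equivalent to a copy of $\nu$. Take a joint limit again. By Lemma \ref{l:types}, the limiting copy of $\nu$ is equivalent to $\nu^*$ whenever $\nu^*$ is non-trivial. Hence the probability that $\nu^*$ is non-trivial is at most the probability of $E_v$. On the other hand, on $E_v$ the profile $\nu^*$ is a.s.\ equivalent to a translate of $\nu$, and so is non-trivial. It follows that
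\begin{equation}\label{e:dich}
\text{outside }E_v,\text{ the profile }\nu^*\text{ is a.s.\ trivial.}
\end{equation}

\emph{Step 4: the three cases.} Let $S_\infty$ be the complement of $E_\infty$. A trivial profile that does not depend on $a_\infty$ is a constant point mass. So \eqref{e:dich} shows that on $S_\infty$ we have $\nu_a=\delta_{\varphi(a_\infty)}$ a.e., with a random measurable function $\varphi$.

On $E_\infty$ there is a unique polynomial $w$ of degree less than $k$ with $w(0)=0$ whose subtraction makes $\nu$ independent of $a_\infty$. We subtract it from $\nu$, and we subtract $w(\mathbf a_\infty+q\mathbf b_\infty)$ from $Y(q)$. This affects neither $Y^\circ$ nor the events $E_p$, and the conditional laws of $Y$ are still given by \eqref{e:pair}. Let $S_p$ be the part of $E_\infty$ on which $p$ is the least prime for which $E_p$ fails. There \eqref{e:dich} gives $\nu_a=\delta_{\varphi(a_p)}$ a.e., in the same way.

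Thus on each $S_v$ we have $Y(q)=\varphi(\mathbf a_v+q\mathbf b_v)$ a.s. The right side is defined for all $q\in\Q_v$. It is continuous in probability, because translations of $\Q_v$ are continuous in measure and $\mathbf a_v$ has a density given $\nu$ and $\mathbf b$. This proves (i).

On the remaining event $S_0$, the profile is invariant under the dense subgroup $\bigoplus_v\Q_v$ of $\A$. By (A2) it equals a constant measure $\lambda$, which is not a point mass because $\nu$ is non-trivial. Now (ii) follows from \eqref{e:pair}.
\end{proof}

\subsubsection{The decomposition}

For a place $v$, let $\mathcal C_v$ be the set of non-negative multiples of the laws of $Y^\circ$, where $Y$ is a random function on $\Q$ that has non-vanishing increments $\Delta_yY(x)$ and extends to a process on $\Q_v$ continuous in probability. This set is closed under countable sums of finite total mass, under passing to an absolutely continuous finite measure, and under the action of $\Gamma$.

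If $v\ne v'$, choose $t\in\Q_+$ with $|t|_v<1<|t|_{v'}$ and put $y_n=t^n/(1+t^n)$. Then $D(y_n)$ tends in measure to $0$ under every member of $\mathcal C_v$, and to $1$ under every member of $\mathcal C_{v'}$. Such members are therefore mutually singular. For a field of type $0$ the variables $\Delta_{y_n}X(0)$ are non-zero and identically distributed, so $1/D(y_n)$ is tight. Hence the law of $X^\circ$ is singular to every member of $\mathcal C_v$. Since $P$ determines $\widehat P$, the terms of \eqref{e:dec} are unique.

For existence, let $\Omega_v$ be the essential union of all sets $E$ with $\widehat P|_E\in\mathcal C_v$. By the closure properties, $\widehat P|_{\Omega_v}\in\mathcal C_v$ and $\Omega_v$ is $\Gamma$-invariant up to null sets. By singularity, the sets $\Omega_v$ are disjoint up to null sets. The normalised restrictions $\widehat P|_{\Omega_v}$ give the terms $P_v$ of \eqref{e:dec} for all places. The rest of $\widehat P$ is invariant too. So it remains to treat a scaling field for which $\widehat P$ dominates no non-zero member of any $\mathcal C_v$, and to find a field of type $0$ with the same ratio law.

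In this case the event $S_0$ of Lemma \ref{l:tri} has probability $1$. The group $\Gamma$ is solvable, hence amenable. Choose random elements $\gamma_n\in\Gamma$, independent of $(\lambda,Y)$, such that for each $\gamma\in\Gamma$ the total variation distance between the laws of $\gamma_n\circ\gamma$ and $\gamma_n$ tends to $0$. All $Y(q)$ have the same law, so the triples $(\lambda,Y\circ\gamma_n,(Y\circ\gamma_n)^\circ)$ are tight. A limit point $(\lambda,Z,W)$ has the following properties:
\begin{itemize}
\item $Z$ is strongly stationary and $W$ has law $\widehat P$;
\item $Z-\Delta_1Z(0)\,W$ is a polynomial of degree less than $k$;
\item given $\lambda$, the variables $Z(q)$ are pairwise independent with law $\lambda$.
\end{itemize}
By the last property, the empirical measure of $Z(1),\dots,Z(m)$ converges in probability to $\lambda$. On the event $\Delta_1Z(0)=0$ the function $Z$ is a polynomial, so this empirical measure is a fixed point mass or escapes to infinity. The event is therefore null, and $Z^\circ=W$. Thus $Z$ is the required field of type $0$. \qed

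\subsection{Proof of the remaining implications and of Theorem \ref{t:mart}}

\subsubsection{The basic construction}

Let $J_1=[0,1]$, and let $J_{2u},J_{2u+1}$ be the closed halves of $J_u$. Then $|J_u|\le2/u$, and $J_s,\dots,J_{2s-1}$ tile $[0,1]$ for each $s$. Write $u'=\lfloor u/2\rfloor$. Take integers $N_0\ge2$ and $N_s\ge N_{s-1}^{32}$. Let $F_u$ be the set of rationals in $[0,1]$ with denominator at most $N_u^2$. Then $|F_u|\le N_u^4$, and the ends of $J_u$ belong to $F_{u'}$.

Let $\kappa$ be a continuous non-decreasing map of $[0,1]$ onto itself that is locally constant off a closed null set $C\supset\{0,1\}$. Unless stated otherwise, $\kappa$ is the Cantor function of the self-similar set $C$ made of two pieces of ratio $1/16$.

Suppose that functions $\xi_u:J_u\cap\Q\to\R$ are given for $u\ge1$. Let $g_u=\xi_u$ on $(J_u\cap F_u)\setminus F_{u'}$, and let $g_u=0$ on the rest of $F_u$. Between consecutive points $x<x'$ of $F_u$ put
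\[
g_u(t)=g_u(x)+\big(g_u(x')-g_u(x)\big)\,\kappa\Big(\frac{t-x}{x'-x}\Big).
\]
Then $g_u$ vanishes outside $J_u$. It is locally constant off a set $C_u\supset F_u$, which is a union of at most $N_u^4$ affine copies of $C$. Put
\[
g=\sum_{u\ge1}\eps_ug_u,
\]
with $\eps_u>0$ small enough for uniform convergence.

Fix a phase $\theta$, and let $N_s\le n<N_{s+1}$ with $s$ large. All grid points $(i+\theta)/n$ then belong to $F_{s+1}$. The ratio $r_{n,i}$ depends on the grid points in the interval $I_i=[(i+\theta)/n,(i+\theta+k+1)/n]$. We use two observations.
\begin{itemize}
\item[(G1)] If $I_i$ avoids $C_1\cup\dots\cup C_{s-1}$ and $J_s$, then $I_i\subset J_u$ for some $s<u<2s$, and $r_{n,i}(g)=r_{n,i}(\xi_u)$.
\item[(G2)] If $I_i$ avoids $C_1\cup\dots\cup C_s$, then the same holds for some $s<u\le2s+1$.
\end{itemize}
Indeed, in both cases $I_i$ lies in the interior of one tile $J_u$ and avoids $F_{u'}$. At the grid points of $I_i$ we therefore have $g_u=\xi_u$. The functions $g_l$ with $l\ge2s+2$ vanish on $F_{s+1}$. Each other $g_l$ is constant on $I_i$, because $I_i$ avoids $C_l$ or $J_l$. So $g-\eps_u\xi_u$ is constant on the grid points of $I_i$.

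Each copy of $C$ can be covered by $2n^{1/4}$ intervals of length $1/n$. Hence the number of indices $i$ not covered by (G1) is
\begin{equation}\label{e:count}
O\big(n/s+N_{s-1}^4n^{1/4}\big)=O\big(n/s+n^{3/8}\big)=o(n).
\end{equation}
If $n\ge N_s^{32}$, then the number of indices not covered by (G2) is $O(n^{3/8})$.

\subsubsection{Proof that (d) implies (a)}

A mixture of scaling fields is a scaling field, so $P$ is the ratio law of a scaling field $X$. Take $N_s=2^{32^s}$. For each $u$, the points of $F_{u'}$ cut $J_u$ into open cells of length at most $N_{u'}^{-2}$. On each cell let $\xi_u$ be the restriction of a copy of $X$, all the copies being independent.

Fix $\theta$ and a bounded continuous $h$ on $\R^m$, and let $N_s\le n<N_{s+1}$. In $\bar h_n(g,\theta)$ keep only those $i$ for which $i,\dots,i+m-1$ are all covered by (G1). By \eqref{e:count}, this changes the average by $o(1)$. Each remaining term involves a single cell and has mean $\int h\,dP$. A cell contributes at most $2nN_{s'}^{-2}$ terms, where $s'=\lfloor s/2\rfloor$. By Hoeffding's inequality, the reduced average deviates from its mean by more than $\eta$ with probability at most $2\exp(-c\eta^2N_{s'}^2)$, where $c>0$ depends only on $h$. Since
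\[
\sum_sN_{s+1}\exp\big(-c\eta^2N_{s'}^2\big)<\infty,
\]
the Borel--Cantelli lemma gives \eqref{e:limit} almost surely. Countably many pairs $(h,\theta)$ suffice, so almost every realisation of $g$ has ratio limit $P$. \qed

\subsubsection{Proof that (a) implies (b)}

Take $\xi_u=f$ for all $u$. This time let $\kappa$ be the Cantor function of the symmetric Cantor set whose $j$th generation consists of $2^j$ intervals of length $2^{-j}/(j+1)$. This set is null, and $\kappa$ has modulus of continuity $O(t\log(1/t))$.

The closed null set $C_1\cup\dots\cup C_{s-1}$ depends only on $N_0,\dots,N_{s-1}$. So we can choose $N_s$ recursively in such a way that, for all $n\ge N_s$ and all phases, at most $n/s$ of the intervals $I_i$ meet it. By (G1), $r_{n,i}(g)=r_{n,i}(f)$ for all but $o(n)$ indices. Thus $g$ has ratio limit $P$.

Choose $\eps_u$ so that the total variation of $\eps_ug_u$ and its H\"older norm of order $u/(u+1)$ are at most $2^{-u}$. Then $g$ has the regularity required in (b). \qed

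\subsubsection{Proof of Theorem \ref{t:mart}}

Take $\xi_u=X$ and $N_s=2^{32^{\tau_s}}$, where the variables $\tau_s$, $s\ge0$, are uniform on $\{s^2,\dots,s^2+s\}$ and independent of each other and of $X$. We work conditionally on $X$ and $(\tau_s)$, and replace each $\eps_ug_u$ by a martingale.

Let $B_u$, $u\ge1$, be independent Brownian motions. Fix $u$ and let $x_0<\dots<x_L$ be the points of $F_u$. Put $\sigma_0=0$, and let $\sigma_l$ be the first time $t\ge\sigma_{l-1}$ at which $B_u(t)=\eps_ug_u(x_l)$. These times are a.s.\ finite. Let $\sigma^*$ be the exit time of $B_u$ from $(-2^{-u},2^{-u})$. By Brownian scaling, the probability that $\sigma_L<\sigma^*$ tends to $1$ as $\eps_u\to0$. Let $\eps_u$ be the largest number of the form $2^{-j}$, $j\ge1$, for which this probability is at least $1-2^{-u}$. For $t\in[x_{l-1},x_l]$ put
\[
M_u(t)=B_u\Big(\min\Big\{\sigma_{l-1}+\frac{z}{1-z},\ \sigma_l,\ \sigma^*\Big\}\Big),\qquad z=\kappa\Big(\frac{t-x_{l-1}}{x_l-x_{l-1}}\Big),
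\]
where $1/0=\infty$. The arguments of $B_u$ form a continuous non-decreasing family of stopping times. Therefore $M_u$ is a continuous martingale, bounded by $2^{-u}$ and locally constant off $C_u$. If $\sigma_L<\sigma^*$, then $M_u$ agrees with $\eps_ug_u$ on $F_u$ and outside $J_u$.

The sum $M=\sum_uM_u$ converges uniformly, and $|M|\le1$. It is a continuous martingale given $X$ and $(\tau_s)$, and hence also in its own filtration. Almost surely $\sigma_L<\sigma^*$ for all but finitely many $u$. For each of the exceptional $u$ and for large $s$, the proofs of (G1) and (G2) use only that $M_u$ is locally constant off $C_u$. So both statements hold for $M$ once $s$ is large.

By \eqref{e:count}, almost surely $r_{n,i}(M)=r_{n,i}(X)$ for all but $o(n)$ indices. This is the first assertion. The number of exceptions is $O(n^{3/8})$ unless $N_s\le n<N_s^{32}$ for some $s$, that is, unless $\tau_s=\lfloor\log_{32}\log_2n\rfloor$. For given $n$ this is possible for at most one $s$, and it has probability at most $1/(s+1)$. This bound tends to $0$ as $n\to\infty$, which proves the second assertion. \qed

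\medskip
Applying Theorem \ref{t:mart} to the deterministic process $X=f$ shows that (a) implies (c). Each of (b) and (c) obviously implies (a). This completes the proof of Theorem \ref{t:main}.

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{c:mixing}]
Let $T$ be the shift. On the grid with step $1/(\ell n)$ and phase $0$, form the empirical law of the ratios using only the starting indices $i\equiv j\pmod\ell$. Every limit point of this law is $T^\ell$-invariant and dominated by $\ell P$. Since $T^\ell$ is ergodic, it equals $P$. So the statistics with phase $j/\ell$ converge to $A_\ell P$, and the case $j=0$ gives $A_\ell P=P$. Hence $P$ is the ratio limit of $f$. By Theorem \ref{t:main} and ergodicity, $P=P_v$ for some $v$. If $v=\infty$, we are done.

Suppose that $v=p$, and let $\phi$ be bounded and continuous. The map $j\mapsto\phi(r_j)\in L^2$ is $p$-adically continuous on $\Z$, and uniformly so by stationarity. Its range is therefore relatively compact. By weak mixing, all $r_j$ are a.s.\ equal to one constant $r$. Now $A_2P=P$ gives $r^2=r$, so $r=1$ and $P$ is the ratio law of $t^k$, which is of type $\infty$.

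Suppose that $v=0$, and let $Z$ be the strongly stationary field, restricted to $\Z$. Almost every ergodic component $\mu$ of $Z$ has ratio law $P$, and its one-dimensional marginal is not a point mass. Two $\mu$-generic sequences with the same ratios satisfy $z'_j=\sigma z_j+\alpha+\beta j$. They have the same limiting empirical distribution. So $\beta=0$, and $t\mapsto\sigma t+\alpha$ is the identity or the unique reflection $S$ that preserves the marginal.

Thus either $\mu$ is isomorphic to $P$, or $\mu$ is $S$-invariant and $P$ is its quotient by $S$. In the second case, if $\phi$ is an eigenfunction with eigenvalue $\zeta$, then $\phi\cdot(\phi\circ S)$ is an eigenfunction of the quotient with eigenvalue $\zeta^2$. Hence $\zeta=\pm1$. In both cases the ergodic components of $\mu$ under $T^2$ are weakly mixing.

Apply \eqref{e:furst} to each of these components and integrate. By strong stationarity, $\Mean\prod_j\phi_j(Z(2j\ell))=\Mean\prod_j\phi_j(Z(j))$ for all $\ell$. It follows that the law of $Z$ is a mixture of i.i.d.\ laws. Since $P$ is ergodic, it is the ratio law of one of them.
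\end{proof}

\begin{proof}[Proof of Corollary \ref{c:hurst}]
It suffices to treat a field of one type. By \eqref{e:inv}, $D(yy')/D(y)\stackrel d=D(y')$. So $\ell\mapsto\Mean\log|D(\ell)|$ is completely additive. For the same reason the sequence $D(\ell^{n+1})/D(\ell^n)$, $n\ge0$, is stationary. By Birkhoff's theorem, $n^{-1}\log|D(\ell^n)|$ converges a.s.\ to a variable $\eta_\ell$ with mean $\Mean\log|D(\ell)|$.

For type $0$, the sequence $\log|D(\ell^n)|$ is tight, and so $\eta_\ell=0$.

For type $\infty$, choose $n,n'\to\infty$ with $\ell^n/2^{n'}\to1$. Then $D(\ell^n)/D(2^{n'})\to1$ in probability, which gives $\eta_\ell/\log\ell=\eta_2/\log2$. Also $1/D(2^n)\stackrel d=D(2^{-n})\to0$ in probability, and so $\eta_2\ge0$. Put $H_\infty=\Mean\eta_2/\log2$.

For type $p$ and $\ell$ prime to $p$, we have $\ell^{n!}\to1$ in $\Q_p$, and so $\eta_\ell=0$. Moreover $D(p^n)\to0$ in probability, which gives $\eta_p\le0$. Put $H_p=-\Mean\eta_p/\log p$. The formula follows by additivity.
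\end{proof}

\end{document}
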